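\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Improper Efficiency in Linear Fractional\\ Vector Optimization via Farkas' Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huong and Yen proved that if a linear fractional vector optimization problem has an improperly efficient solution in the sense of Geoffrion, then some direction of recession of the constraint set has one of two properties. We give a short proof, which needs only Farkas' lemma and the Bolzano--Weierstrass theorem and has no case distinctions. It shows that the first property can always be achieved, so the second can be deleted from the theorem. We also derive their sufficient conditions directly from the definition, and exhibit a problem having both properly and improperly efficient solutions.

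\smallskip\noindent
\textbf{Keywords} Linear fractional vector optimization $\cdot$ Geoffrion's proper efficiency $\cdot$ recession cone $\cdot$ Farkas' lemma
\end{abstract}

\section{Introduction}\label{S1}

At an efficient solution of a vector optimization problem, a gain in one criterion has to be paid for by a loss in another. Geoffrion~\cite{Ge68} calls the solution properly efficient if every gain is at most a fixed multiple of some accompanying loss. Benson~\cite{Be79} characterized this property by means of a closed cone in the image space.

For linear criteria on a polyhedron, every efficient solution is proper, as Isermann~\cite{Is74} showed. An early application of this result to fractional criteria is due to \c{T}igan~\cite{Ti75}. Choo~\cite{Ch84} proved the same assertion for \emph{linear fractional vector optimization problems} (LFVOPs) with bounded constraint sets, and Chew and Choo~\cite{CC84} treated pseudolinear criteria under a boundedness condition. On an unbounded polyhedron, an LFVOP may have improperly efficient solutions. Conditions excluding them were given by Huong, Yao and Yen~\cite{HYY20,HYY21}, and by Huong, Wen, Yao and Yen~\cite{HWYY23}.

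The improperly efficient solutions themselves were studied by Huong and Yen~\cite{HY22}. Their main result \cite[Theorem~3]{HY22} says that, given such a solution $\bar x$, the constraint set has a direction of recession $v$ with one of two properties: either some criterion has a constant denominator and a nonincreasing numerator along $v$, or the derivatives of all the criteria at $\bar x$ vanish in the direction $v$. Their proof, the only one known to us, applies Benson's characterization twice and Choo's theorem to a truncated problem. It then treats separately three possible limiting behaviors of a sequence of scaling factors, with subcases in each.

The aim of this note is to give a simpler proof. We clear the denominators and apply Farkas' lemma once. In the resulting inequality the gain cancels, and what remains says that the denominator of the improved criterion becomes negligible compared with a fixed combination of all the denominators. This gives the required direction at once. Neither Benson's theorem, nor Choo's theorem, nor any lemma of~\cite{HY22} is used. Moreover, the direction always has the first of the two properties, so the conclusion is stronger.

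The ingredients are classical. The multiplier inequality we derive is a variant of the known efficiency criterion for LFVOPs; see \cite{Ma95} and \cite[Theorem~8.1]{LTY05}. Using multipliers to bound gain-to-loss ratios goes back to~\cite{Ge68,Is74}. The closest earlier idea is that of Chew and Choo~\cite{CC84}, who combine multipliers with a hypothesis which, for LFVOPs, bounds the ratios of the denominators. Normalizing an unbounded sequence is a standard device, also employed in~\cite{HYY20,HY22}. Our contribution is to observe that, when applied only at the points witnessing improperness, these ideas give the whole theorem of Huong and Yen with no boundedness hypothesis.

Section~\ref{S2} fixes the notation and states Farkas' lemma. For completeness, Section~\ref{S3} gives a direct proof of the sufficient conditions of~\cite{HY22}. The main theorem is proved in Section~\ref{S4}, independently of Section~\ref{S3}, and is followed by comparisons and examples. Section~\ref{S5} concludes the note.

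\section{Preliminaries}\label{S2}

Inequalities between vectors are understood componentwise, and $\mathbb N=\{1,2,\dots\}$. Let $K=\{x\in\mathbb R^n : Cx\le d\}$ be a nonempty polyhedral convex set, with $C\in\mathbb R^{p\times n}$ and $d\in\mathbb R^p$. Its \emph{recession cone} is
\[
0^+K:=\{v\in\mathbb R^n : x+tv\in K\ \text{for all } x\in K,\ t\ge0\}=\{v\in\mathbb R^n : Cv\le0\}.
\]
For $j\in I:=\{1,\dots,m\}$, let $a_j,b_j\in\mathbb R^n$ and $\alpha_j,\beta_j\in\mathbb R$, and put
\[
q_j(x)=b_j^Tx+\beta_j,\qquad f_j(x)=\frac{a_j^Tx+\alpha_j}{q_j(x)}.
\]
As in~\cite{HY22}, the standing assumption is that \emph{every $q_j$ is positive on $K$}. With $f=(f_1,\dots,f_m)$, we study the problem
\[
\text{(VP)}\qquad\qquad \text{Minimize } f(x)\ \text{ subject to } x\in K.
\]

\begin{definition}
A point $\bar x\in K$ is \emph{efficient} if the conditions $x\in K$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$. We write $E$ for the set of these points.
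\end{definition}

\begin{definition}[See \cite{Ge68}]\label{proper}
A point $\bar x\in E$ is \emph{properly efficient} if there is $M>0$ with the following property: for all $i\in I$ and $x\in K$ with $f_i(x)<f_i(\bar x)$, some $j\in I$ satisfies
\[
f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).
\]
(For such $j$ one automatically has $f_j(x)>f_j(\bar x)$.) We write $E^{Ge}$ for the set of these points, and call the points of $E\setminus E^{Ge}$ \emph{improperly efficient}.
\end{definition}

If a pair $(i,x)$ violates this requirement for some $M$, it does so for every smaller $M>0$. Since $I$ is finite, at an improperly efficient point one index $i$ serves for all $M$. Thus, $\bar x\in E$ is improperly efficient if and only if there are $i\in I$ and points $x^k\in K$ such that
\begin{equation}\label{improper}
\gamma_k:=f_i(\bar x)-f_i(x^k)>0,\qquad f_j(x^k)-f_j(\bar x)<\frac{\gamma_k}{k}\qquad(\forall j\in I,\ \forall k\in\mathbb N).
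\end{equation}

The only result quoted in our proofs is the affine form of Farkas' lemma.

\begin{lemma}[{See \cite[Theorem~22.3]{Ro70}}]\label{Farkas}
Let $\varphi,\varphi_1,\dots,\varphi_r$ be affine functions on $\mathbb R^n$. Suppose that the system $\varphi_1(x)\le0,\dots,\varphi_r(x)\le0$ is solvable and that $\varphi(x)\le0$ for each of its solutions. Then there are $\lambda_1,\dots,\lambda_r\ge0$ such that $\varphi\le\lambda_1\varphi_1+\dots+\lambda_r\varphi_r$ on $\mathbb R^n$.
\end{lemma}

\section{Sufficient Conditions}\label{S3}

The next theorem contains \cite[Theorem~1]{HY22}. It was proved in~\cite{HY22} through Benson's characterization. We use the same ray, but test the definition on it directly.

\begin{theorem}[{See \cite[Theorem~2]{HY22}}]\label{sufficient}
Assume that some $i\in I$ and $v\in(0^+K)\setminus\{0\}$ satisfy
\begin{itemize}
\item[\rm(a)] $b_i^Tv=0$ and $a_i^Tv<0$;
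\item[\rm(b)] for each $j\ne i$, either $b_j^Tv>0$, or else $b_j^Tv=0$ and $a_j^Tv\le0$.
\end{itemize}
Then every $\bar x\in E$ is improperly efficient.
\end{theorem}

\begin{proof}
For $t\ge0$ we have $\bar x+tv\in K$ and
\[
f_j(\bar x+tv)-f_j(\bar x)=\frac{t\,\big(a_j^Tv-f_j(\bar x)\,b_j^Tv\big)}{q_j(\bar x)+t\,b_j^Tv}\qquad(\forall j\in I).
\]
For $j=i$ this tends to $-\infty$ as $t\to\infty$, by~(a). For $j\ne i$ it is bounded above on $[0,\infty)$, by~(b). Hence \eqref{improper} holds for $x^k=\bar x+t_kv$ with $t_k$ large enough.
\end{proof}

\section{Necessary Conditions}\label{S4}

In our notation, \cite[Theorem~3]{HY22} asserts that for each $\bar x\in E\setminus E^{Ge}$ some $v\in(0^+K)\setminus\{0\}$ has at least one of the properties
\begin{itemize}
\item[(c)] $b_i^Tv=0$ and $a_i^Tv\le0$ for some $i\in I$;
\item[(d)] $\nabla f_j(\bar x)^Tv=0$ for all $j\in I$.
\end{itemize}
We prove it in the following stronger form.

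\begin{theorem}\label{main}
If {\rm(VP)} has an improperly efficient solution $\bar x$, then there are $v\in(0^+K)\setminus\{0\}$ and $i\in I$ such that $b_i^Tv=0$ and $a_i^Tv\le0$.
\end{theorem}

\begin{proof}
Take $i$, $x^k$ and $\gamma_k$ as in~\eqref{improper}. For $j\in I$, the affine function
\[
h_j(x):=a_j^Tx+\alpha_j-f_j(\bar x)\,q_j(x)
\]
equals $q_j(x)\big(f_j(x)-f_j(\bar x)\big)$ on $K$. The system $Cx-d\le0$, $h_j(x)\le0$ $(j\in I)$ is solved by $\bar x$, and, as $\bar x$ is efficient, $h_i$ vanishes at each of its solutions. Apply Lemma~\ref{Farkas} with $\varphi=-h_i$ and drop the terms coming from $Cx-d$, which are nonpositive on $K$. This gives numbers $\lambda_j\ge0$ with
\begin{equation}\label{multipliers}
-h_i(x)\le\sum_{j\in I}\lambda_jh_j(x)\qquad(\forall x\in K).
\end{equation}
By~\eqref{improper}, we have $-h_i(x^k)=\gamma_kq_i(x^k)$ and $h_j(x^k)\le\gamma_kq_j(x^k)/k$ for all $j$. Putting $x=x^k$ in~\eqref{multipliers} and cancelling $\gamma_k>0$, we obtain
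\begin{equation}\label{key}
0<q_i(x^k)\le\frac1k\sum_{j\in I}\lambda_jq_j(x^k)\qquad(\forall k\in\mathbb N).
\end{equation}

By~\eqref{key}, a cluster point of $\{x^k\}$ would be a zero of $q_i$ in $K$, and there is none. So $\|x^k\|\to\infty$, and $x^k/\|x^k\|$ tends to a unit vector $v$ along a subsequence. Divide the relations $Cx^k\le d$, \eqref{key} and $h_i(x^k)<0$ by $\|x^k\|$ and pass to the limit along this subsequence. They become, respectively,
\[
Cv\le0,\qquad b_i^Tv=0,\qquad a_i^Tv\le f_i(\bar x)\,b_i^Tv=0.\qedhere
\]
\end{proof}

\begin{remark}
Some fact specific to polyhedra, such as Lemma~\ref{Farkas}, is needed in any proof. Indeed, the closed unit disc in $\mathbb R^2$ has no direction of recession, yet $(0,-1)$ is improperly efficient on it for $f(x)=x$. The gain-to-loss ratio at $(-\sin s,-\cos s)$ is $\sin s/(1-\cos s)$, which tends to $\infty$ as $s\downarrow0$.
\end{remark}

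Since (c) does not involve $\bar x$, Theorem~\ref{main} yields a test on the data of the problem alone.

\begin{corollary}\label{test}
Suppose that $a_i^Tv>0$ whenever $i\in I$, $v\in(0^+K)\setminus\{0\}$ and $b_i^Tv=0$. Then $E=E^{Ge}$.
\end{corollary}

The hypothesis is vacuous when $K$ is bounded, so Choo's theorem~\cite{Ch84} is now a consequence of the argument. It is also vacuous when $b_i^Tv>0$ for all $i\in I$ and $v\in(0^+K)\setminus\{0\}$, a case for which we claim no novelty (compare \cite{CC84,HYY21}). This case covers Examples~3--5 of~\cite{HY22}, without any computation of $E$ or of gradients.

The following problem is covered by Corollary~\ref{test}, but not by \cite[Corollary~1]{HY22}, which requires both (c) and (d) to fail for every $v\in(0^+K)\setminus\{0\}$.

\begin{example}
Let $K=\{x\in\mathbb R^3 : x\ge0\}$ and
\[
f_1(x)=\frac{x_3-x_1}{x_1+x_2+1},\qquad f_2(x)=\frac{x_1+x_3}{x_1+x_2+x_3+1}.
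\]
For a nonzero $v\ge0$ we have $b_2^Tv>0$, while $b_1^Tv=0$ forces $a_1^Tv=v_3>0$. Thus $E=E^{Ge}$ by Corollary~\ref{test}, although $q_2/q_1$ is unbounded on $K$. The point $\bar x=0$ is efficient, because $x\in K$ and $f_2(x)\le0$ imply $f(x)=0$. At this point (d) holds for $v=(0,1,0)$, since $f(tv)=0$ for all $t\ge0$.
\end{example}

Question~2 of~\cite{HY22}, raised earlier in~\cite{HYY21}, asks whether one problem can have both properly and improperly efficient solutions. The next example shows that it can, and also that the inequality in Theorem~\ref{main} cannot be made strict.

\begin{example}
Let $K=\{x\in\mathbb R^2 : -1\le x_1\le1,\ x_2\ge0\}$ and
\[
f_1(x)=-x_1,\qquad f_2(x)=\frac{x_1}{x_2+1}.
\]
The origin is efficient, because $x\in K$ and $f(x)\le0$ force $x_1=0$. It is improperly efficient, as \eqref{improper} holds with $i=1$ and $x^k=(1,k)$. On the other hand, for $\hat x=(-1,0)$ and every $x\in K$,
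\[
f_2(x)-f_2(\hat x)\ge1+\min\{x_1,0\}\ge\frac{1+x_1}{2}=\frac{f_1(\hat x)-f_1(x)}{2}\ge0.
\]
So $\hat x$ is efficient and satisfies Definition~\ref{proper} with $M=2$. Finally, every $v\in0^+K$ has $v_1=0$, whence $a_1^Tv=a_2^Tv=0$.
\end{example}

\section{Conclusions}\label{S5}

The necessary conditions of Huong and Yen follow from the single estimate~\eqref{key}, and their alternative~(d) is superfluous. Their sufficient conditions follow from the definition of improper efficiency.

Removing (d) narrows the gap between the two sets of conditions, as asked in \cite[Question~1]{HY22}, but does not close it. For instance, if $K=\mathbb R$ and $f(x)=(x,-x)$, then (c) holds for $v=1$, while every point is properly efficient. We therefore leave the following question.

\smallskip\noindent
\textbf{Question.} \emph{Which condition on $\bar x\in E$, added to {\rm(c)}, gives a simple characterization of improper efficiency?}

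\end{document}
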